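\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\stab}{\xrightarrow{\mathcal{L}-s}}
\newcommand{\toop}{\xrightarrow{\ \mathbb{P}\ }}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the Ljungdahl--Podolskij limit theorem for
L\'evy moving averages with multiple singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ljungdahl and Podolskij found the limits of power variations, in two
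jump-dominated regimes, for moving averages driven by a symmetric pure
jump L\'evy process when the kernel has finitely many power
singularities. We give a short proof that covers both regimes at once.
Given the times and absolute sizes of the jumps, the process is a series
with independent random signs. One application of Khintchine's inequality
to this series replaces the separate estimates for the small jumps and
for the remote past. The argument also shows that, as long as the process
is well defined, the tail and integrability conditions at infinity in the
original theorem can be omitted.
\end{abstract}

\section{Introduction}\label{sec1}

Power variations are a basic tool for reading off the local behaviour of
a process from high frequency data. For L\'evy driven moving averages
their limit theory was developed in \cite{BLP17,BP17}, where the kernel is
singular only at the origin. Ljungdahl and Podolskij \cite{LP18} allowed
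several singular points. This note gives a simpler proof of their result.

Let $L=(L_t)_{t\in\R}$ be a symmetric L\'evy process on
$(\Omega,\mathcal F,\mathbb P)$ with $L_0=0$, no Gaussian part and L\'evy
measure $\nu\neq0$. For measurable functions $g,g_0$ that are zero on
$(-\infty,0)$, let
\begin{equation}\label{model}
X_t=\int_{-\infty}^t\bigl(g(t-s)-g_0(-s)\bigr)\,\di L_s,\qquad t\ge0.
\end{equation}
Throughout, $X$ is understood to be well defined. By
\cite[Theorem~2.7]{RR89}, an integral $\int f\,\di L$ exists exactly when
\begin{equation}\label{integrable}
\int_\R\int_\R\bigl(|xf(s)|^2\wedge1\bigr)\,\nu(\di x)\,\di s<\infty .
\end{equation}
For $k\in\N$ and $p>0$ we study
\[
V(X,p;k)_n=\sum_{i=k}^n|\Delta^n_{i,k}X|^p,\qquad
\Delta^n_{i,k}X=\sum_{j=0}^k(-1)^j\binom kj X_{(i-j)/n}.
\]
The Blumenthal--Getoor index of $L$ is
$\beta=\inf\{r\ge0:\int_{-1}^1|x|^r\nu(\di x)<\infty\}$. We split the
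hypotheses of \cite{LP18} into two groups, since only the first will be
used.

\medskip\noindent\textbf{Assumption (G):} There are points
$0=\theta_0<\dots<\theta_l$ and constants $\alpha_z>0$, $c_z\ne0$
($0\le z\le l$) and $K,\delta,\delta'>0$ with the following properties.
\begin{enumerate}
\item[(G1)] $g(t)\sim c_0t^{\alpha_0}$ as $t\downarrow0$, and
$g(t)\sim c_z|t-\theta_z|^{\alpha_z}$ as $t\to\theta_z$ for $z\ge1$.
\item[(G2)] $g$ is $C^k$ outside $\{\theta_0,\dots,\theta_l\}$, and
$|g^{(k)}(t)|\le K|t-\theta_z|^{\alpha_z-k}$ for $0<|t-\theta_z|<\delta$.
\item[(G3)] $|g^{(k)}|$ is non-increasing on $(\theta_l+\delta',\infty)$.
\end{enumerate}

\noindent\textbf{Assumption (B):} (G) holds, and there is a $w\in(0,2]$
such that $\nu(|x|\ge t)=O(t^{-w})$ as $t\to\infty$, the function $g-g_0$
is bounded and lies in $L^w(\R_+)$, and
$g',g^{(k)}\in L^w((\theta_l+\delta',\infty))$.

\medskip\noindent\textbf{Assumption (B-log):} (B) holds, and
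$|g^{(k)}|^w\bigl|\log|g^{(k)}|\bigr|$ is integrable on
$(\theta_l+\delta',\infty)$.

\medskip
Put $\alpha=\min_z\alpha_z$, $\A=\{z:\alpha_z=\alpha\}$,
$q_{k,\alpha}=\alpha(\alpha-1)\cdots(\alpha-k+1)$ and
\[
h_{k,0}(x)=\sum_{j=0}^k(-1)^j\binom kj(x-j)_+^{\alpha_0},\qquad
h_{k,z}(x)=\sum_{j=0}^k(-1)^j\binom kj|x-j|^{\alpha_z}\quad(z\ge1).
\]
For $z\in\A$ define $f_z(t)=g(t)/|t-\theta_z|^{\alpha}$ on $\R_+$, with
$f_z(\theta_z)=c_z$. Let $(T_m)_{m\ge1}$ enumerate the jump times of $L$,
and write $J_m=\Delta L_{T_m}$ for the jumps. Let $(U_m)_{m\ge1}$ be
independent uniform variables on $(0,1)$, defined on an extension of the
probability space and independent of $\mathcal F$. We write $\{x\}$ for
the fractional part of $x$. Stable convergence, $Y_n\stab Y$, means that
$(Y_n,Z)\to(Y,Z)$ in law for every $\mathcal F$-measurable variable $Z$.

\begin{theorem}[{\cite[Theorem~2.2]{LP18}}]\label{thLP}
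Assume (B), $\beta<2$ and $p>\beta$, and also (B-log) if $w=1$.
\begin{enumerate}
\item[(i)] Let $\max_z\alpha_z<k-1/p$, and let $n_j\to\infty$ satisfy
\begin{equation}\label{nj}
\{n_j\theta_z\}\to\eta_z\in[0,1]\qquad\text{for all }z\in\A.
\end{equation}
Then, with $V_m^z=\sum_{r\in\Z}|h_{k,z}(r+1-\{U_m+\eta_z\})|^p$,
\begin{equation}\label{lim1}
n_j^{\alpha p}V(X,p;k)_{n_j}\stab\sum_{z\in\A}|c_z|^p
\sum_{m:\,T_m\in[-\theta_z,1-\theta_z]}|J_m|^pV_m^z .
\end{equation}
\item[(ii)] Let $\alpha_0=\dots=\alpha_l=k-1/p$ and $1/p+1/w>1$. Suppose
that each $f_z$ is $C^k$ on
$\R_+\cap(\theta_z-\epsilon,\theta_z+\epsilon)$ for all
$\epsilon<\max_j(\theta_j-\theta_{j-1})$. Then
\begin{equation}\label{lim2}
\frac{n^{\alpha p}}{\log n}V(X,p;k)_n\toop|q_{k,\alpha}|^p
\sum_{z\in\A}|c_z|^p(1+\1_{\{z\ge1\}})
\sum_{m:\,T_m\in[-\theta_z,1-\theta_z]}|J_m|^p .
\end{equation}
\end{enumerate}
\end{theorem}

The only earlier proof of Theorem~\ref{thLP} that we know is the one in
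\cite{LP18}. It starts with a compound Poisson driver and treats the two
regimes separately. The remainder, which contains the remote past, is
controlled by almost sure maximal estimates imported from
\cite{BLP17,BP17}. This is where (B-log) and $1/p+1/w>1$ enter. The small
jumps are then removed by the moment estimates of
\cite[Theorem~3.3]{RR89}, which require bounds for five types of
integrals. The later papers \cite{BHP18,BHP19}, on stochastic volatility
and on general functionals with a single singularity, also combine a
compound Poisson step with moment estimates of this kind. Random fields
are studied in \cite{BPP21}.

We replace both the maximal estimates and the small jump analysis by one
computation, Lemma~\ref{lemtail}. It rests on two observations. First,
once the times and absolute sizes of the jumps are fixed, only independent
signs remain, so Khintchine's inequality applies for every $p>0$, however
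heavy the tails of $\nu$ are. Second, in the remote past the kernel of
every $n^k\Delta^n_{i,k}X$ is dominated by a translate of the kernel of
$\Delta^1_{k,k}X$. The existence of this one random variable gives all the
summability that is needed there.

From \cite{BLP17,LP18} we keep the approximation by finitely many jumps,
the rescaling of $g$ at its singular points, and the use of the fractional
parts $\{nT_m\}$. The asymptotic uniformity of such fractional parts goes
back at least to Tukey \cite{T38}, and we prove it by the usual Fourier
argument, as in \cite[Lemma~C.1]{J14}. Conditioning a symmetric infinitely
divisible process to obtain a series with random signs is a classical
device; see \cite{LT91,R90}. The combination of Khintchine's and
Minkowski's inequalities below is the standard proof that $\ell^p$ has
type $p\wedge2$. Our contribution is to show that these tools suffice.

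Section~\ref{sec2} states an approximation theorem that contains
Theorem~\ref{thLP}, and Section~\ref{sec3} proves it.

\section{Main results}\label{sec2}

Let $\alpha\le k-1/p$. We define a normalisation $a_n$ and, for $z\in\A$,
a $1$-periodic function $H_z$ by
\begin{align*}
a_n&=n^{\alpha p},& H_z(u)&=|c_z|^p\sum_{i\in\Z}|h_{k,z}(i-u)|^p
&&\text{if }\alpha<k-1/p,\\
a_n&=\frac{n^{\alpha p}}{\log n},&
H_z(u)&=|c_zq_{k,\alpha}|^p(1+\1_{\{z\ge1\}})&&\text{if }\alpha=k-1/p.
\end{align*}
For $z\notin\A$ we set $H_z=0$. A unit jump of $L$ at time $s$ creates a
singularity of $X$ at time $s+\theta_z$, and $H_z(ns+n\theta_z)$ will turn
out to be its contribution to the normalised power variation. Adding up
the contributions from $[0,1]$ gives
\begin{equation}\label{Wn}
W_n=\sum_{m\ge1}\sum_{z\in\A}|J_m|^p\,\1_{[0,1]}(T_m+\theta_z)\,
H_z(nT_m+n\theta_z).
\end{equation}

\begin{theorem}\label{main}
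Let the process $X$ in \eqref{model} be well defined. Assume (G),
$\alpha\le k-1/p$ and $\int_{-1}^1|x|^p\nu(\di x)<\infty$. If
$\alpha=k-1/p$, assume also that for each $z\in\A$ the function $f_z$ is
$C^k$ on a neighbourhood of $\theta_z$ in $\R_+$. Then
\begin{equation}\label{approx}
a_nV(X,p;k)_n-W_n\toop0 .
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] if $\alpha<k-1/p$, then \eqref{lim1} holds along every sequence
satisfying \eqref{nj};
\item[(ii)] if $\alpha=k-1/p$, then \eqref{lim2} holds.
\end{enumerate}
\end{theorem}

Since $p>\beta$ implies $\int_{-1}^1|x|^p\nu(\di x)<\infty$,
Theorem~\ref{thLP} is a special case of Theorem~\ref{main}.

\begin{remark}
The existence of $X$ is not a new hypothesis, because the statistic in
Theorem~\ref{thLP} is undefined without it. Beyond existence we use no
condition involving $w$. In particular, (B-log) and $1/p+1/w>1$ are not
needed. The exponents $\alpha_z$ with $z\notin\A$ may be arbitrarily
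large in both regimes.
\end{remark}

\section{Proofs}\label{sec3}

We work under the assumptions of Theorem~\ref{main}. The letter $C$ stands
for deterministic constants that depend only on $g$, $k$ and $p$. Changing
$g$ at finitely many points does not affect \eqref{model}, so we take
$g(\theta_z)=0$. After some preparation we prove \eqref{approx} for
finitely many jumps, bound the effect of all other jumps, and identify the
limit of $W_n$.

The points $(T_m,J_m)$ form a Poisson process with intensity
$\di s\,\nu(\di x)$. Their numbering affects neither $W_n$ nor the
$\mathcal F$-conditional law of the limits. We put
$B_R=[-R,R]\times\{|x|>1/R\}$ and list the finitely many points of $B_1$,
then those of $B_2\setminus B_1$, and so on, each group in chronological
order. Let $\G=\sigma(T_m,|J_m|:m\ge1)$, and write $\E_\G$ for conditional
expectation given $\G$. Since $\nu$ is symmetric, the signs
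$\varepsilon_m$ of the $J_m$ are independent, uniform on $\{-1,1\}$ and
independent of $\G$. We use the following standard facts; see \cite{LaP17}
for Poisson processes.

\begin{enumerate}
\item[(F1)] If $F\ge0$ and $\iint(F\wedge1)\,\nu(\di x)\,\di s<\infty$,
then $\sum_mF(T_m,J_m)<\infty$ almost surely.

\item[(F2)] For a deterministic sequence $(y_m)\in\ell^2$ the series
$\sum_m\varepsilon_my_m$ converges almost surely, and
$\E|\sum_m\varepsilon_my_m|^p\le C(\sum_my_m^2)^{p/2}$. This is
Khintchine's inequality \cite[Lemma~4.1]{LT91}.

\item[(F3)] If $f$ satisfies \eqref{integrable}, then almost surely
$\sum_mJ_m^2f(T_m)^2<\infty$ and $\int f\,\di L=\sum_mJ_mf(T_m)$. Indeed,
both series converge by (F1) and (F2). The integral minus the sum over the
points in $B_R$ has characteristic function
$u\mapsto\exp\iint_{B_R^c}(\cos(uxf(s))-1)\,\nu(\di x)\,\di s$, which
tends to $1$ as $R\to\infty$.

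\item[(F4)] Each vector $(T_1,\dots,T_M)$ has a density. Indeed, the
expected number of $M$-tuples of distinct points in $B_R$ whose vector of
times lies in a Borel set $D$ is
$\nu(|x|>1/R)^M\,\mathrm{Leb}(D\cap[-R,R]^M)$. This is zero when $D$ is a
null set.
\end{enumerate}

Let $\T=\R/\Z$, and give $\T^\N$ the product topology.

\begin{proposition}\label{propU}
For every $\mathcal F$-measurable random element $Z$ of a Polish space
$E$, the pair $(Z,(nT_m)_{m\ge1})$ converges in law to $(Z,(U_m)_{m\ge1})$
in $E\times\T^\N$.
\end{proposition}

\begin{proof}
Let $\varphi:E\to\R$ be bounded and continuous. By (F4), the finite signed
measure $D\mapsto\E[\varphi(Z)\1_D(T_1,\dots,T_M)]$ has a density. The
Riemann--Lebesgue lemma gives
\[
\E\bigl[\varphi(Z)\,e^{2\pi\mathrm in(\lambda_1T_1+\dots+\lambda_MT_M)}
\bigr]\to0\qquad\text{for all }\lambda\in\Z^M\setminus\{0\}.
\]
Hence $\E[\varphi(Z)\psi((nT_m)_m)]\to\E[\varphi(Z)]\,\E[\psi((U_m)_m)]$
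for trigonometric polynomials $\psi$ on $\T^\N$. By the Stone--Weierstrass
theorem this extends to all continuous $\psi$. Products of bounded
continuous functions determine convergence in law on $E\times\T^\N$.
\end{proof}

For $i\in\Z$ set
\[
g_{i,n}(s)=\sum_{j=0}^k(-1)^j\binom kj g\Bigl(\frac{i-j}n-s\Bigr).
\]
The function $g_0$ cancels in the increments of $X$. So for $i\ge k$ the
kernel $g_{i,n}$ satisfies \eqref{integrable}, and by (F3)
\begin{equation}\label{series}
\Delta^n_{i,k}X=\int_\R g_{i,n}\,\di L=\sum_{m\ge1}J_m\,g_{i,n}(T_m).
\end{equation}
If the interval $[(i-k)/n-s,\,i/n-s]$ contains no $\theta_z$, the mean
value theorem for $k$th differences gives a point $t$ in it with
\begin{equation}\label{mvt}
g_{i,n}(s)=n^{-k}g^{(k)}(t).
\end{equation}
We shall see that a jump at time $s$ matters only for indices in the
windows
\[
I_{n,z}(s)=\{i\in\Z:|i/n-s-\theta_z|\le\rho_n\},\qquad
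\rho_n=(\log n)^{-1/2}.
\]
Write $I_n(s)=\bigcup_{z=0}^lI_{n,z}(s)$. The width $\rho_n$ is chosen so
that, for $n\ge3$,
\begin{equation}\label{small}
a_nn^{1-kp}\le a_nn^{1-kp}\rho_n^{(\alpha-k)p}\longrightarrow0 .
\end{equation}
Indeed, the second expression is a negative power of $n$ times a power of
$\log n$ when $\alpha<k-1/p$, and it equals $(\log n)^{-1/2}$ when
$\alpha=k-1/p$.

\begin{lemma}\label{lemg}
The functions $H_z$ are continuous, and hence bounded. Furthermore:
\begin{enumerate}
\item[(a)] $a_n\sum_{i\in I_{n,z}(s)}|g_{i,n}(s)|^p-H_z(ns+n\theta_z)\to0$
uniformly in $s\in\R$, for $0\le z\le l$;
\item[(b)] $a_n\sum_{k\le i\le n,\ i\notin I_n(s)}|g_{i,n}(s)|^p\to0$
uniformly in $s\in\R$;
\item[(c)] $|g_{i,n}(s)|\le n^{-k}|g_{0,1}(s)|$ for $i\ge k$ and $s<-b$,
where $b=\theta_l+\delta'+k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $z$, and put $\bar c=c_z\1_\A(z)$, $u=ns+n\theta_z$ and
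\[
\phi_n(x)=n^\alpha\sum_{j=0}^k(-1)^j\binom kj
g\Bigl(\theta_z+\frac{x-j}n\Bigr).
\]
Then $n^\alpha g_{i,n}(s)=\phi_n(i-u)$, so we have to sum $|\phi_n(x)|^p$
over $x\in\Z-u$ with $|x|\le n\rho_n$. By (G1), $\phi_n\to\bar c\,h_{k,z}$
uniformly on bounded sets. For large $n$ and $2k\le|x|\le n\rho_n$,
\eqref{mvt} gives
\begin{equation}\label{phi}
\phi_n(x)=n^{\alpha-k}g^{(k)}(\theta_z+\xi/n)\qquad
\text{for some }\xi\in[x-k,x].
\end{equation}
Since $|\xi|\ge|x|/2$ and $\alpha_z\ge\alpha$, these two facts and (G2)
show that, for large $n$,
\begin{equation}\label{dom}
|\phi_n(x)|\le C(1+|x|)^{\alpha-k}\qquad\text{whenever }|x|\le n\rho_n .
\end{equation}
The limit $\bar c\,h_{k,z}$ inherits this bound on all of $\R$.

Suppose that $\alpha<k-1/p$. Both in our sum and in the series
$H_z(u)=\sum_{x\in\Z-u}|\bar c\,h_{k,z}(x)|^p$, the terms with
$|x|>N\ge1$ add up to at most $CN^{1+(\alpha-k)p}$. This tends to $0$ as
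$N\to\infty$. There are at most $2N+1$ other terms, and they converge
uniformly in $u$. This proves (a). It also shows that the series for $H_z$
converges locally uniformly, so $H_z$ is continuous.

Suppose that $\alpha=k-1/p$, so that $H_z$ is constant. As $t\to0$ (from
the right if $z=0$),
\[
|t|\,|g^{(k)}(\theta_z+t)|^p\to|\bar c\,q_{k,\alpha}|^p .
\]
For $z\in\A$ this follows by applying the Leibniz rule to
$|t|^\alpha f_z(\theta_z+t)$, and for $z\notin\A$ it follows from (G2). As
$\rho_n\to0$, \eqref{phi} now yields
\[
|\phi_n(x)|^p=\frac{|\bar c\,q_{k,\alpha}|^p+o(1)}{|\xi|},\qquad
\frac1{|\xi|}=\frac1{|x|}+O(x^{-2}),
\]
uniformly for $2k\le|x|\le n\rho_n$, with $x>0$ if $z=0$. On either side
of the origin the numbers $1/|\xi|$ add up to
$\log(n\rho_n)+O(1)\sim\log n$, uniformly in $u$. The terms with $|x|<2k$
contribute $O(1)$ by \eqref{dom}, and for $z=0$ the terms with $x<0$
vanish. Dividing by $\log n$ gives (a).

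(b) By (G2) and (G3),
$|g^{(k)}(t)|\le C\bigl(1+(\min_z|t-\theta_z|)^{\alpha-k}\bigr)$ outside
the singular points. If $i\notin I_n(s)$ and $k/n\le\rho_n/2$, the
interval used in \eqref{mvt} has distance at least $\rho_n/2$ from every
$\theta_z$. Thus $|g_{i,n}(s)|\le Cn^{-k}\rho_n^{\alpha-k}$, and
\eqref{small} applies.

(c) By \eqref{mvt}, $g_{i,n}(s)=n^{-k}g^{(k)}(t)$ and
$g_{0,1}(s)=g^{(k)}(t')$ with $\theta_l+\delta'<t'\le-s\le t$. Now use
(G3).
\end{proof}

Parts (a) and (b) together imply that, for all large $n$,
\begin{equation}\label{unif}
\sup_{s\in\R}\ a_n\sum_{i=k}^n|g_{i,n}(s)|^p\le C .
\end{equation}
From here until the identification of the limit, the two regimes need not
be distinguished. Put $\gamma=1\wedge(1/p)$ and
\[
\|y\|_n=\Bigl(a_n\sum_{i=k}^n|y_i|^p\Bigr)^\gamma,\qquad
y=(y_k,\dots,y_n).
\]
This functional satisfies the triangle inequality for every $p>0$. For
$M\in\N$ we split \eqref{series} as
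\[
\Delta^n_{i,k}X=S^{n,M}_i+R^{n,M}_i,\qquad
S^{n,M}_i=\sum_{m\le M}J_mg_{i,n}(T_m),\qquad
R^{n,M}_i=\sum_{m>M}J_mg_{i,n}(T_m).
\]
Let $W_n^M$ be the part of \eqref{Wn} with $m\le M$.

\subsection{The case of finitely many jumps}

We claim that for each fixed $M$, almost surely,
\begin{equation}\label{finite}
\E_\G\bigl|\,\|S^{n,M}\|_n-(W_n^M)^\gamma\bigr|\to0 .
\end{equation}
By (F4), the points $T_m+\theta_z$ with $m\le M$ and $0\le z\le l$ are
almost surely distinct and different from $0$ and $1$. Since $\rho_n\to0$,
their windows $I_{n,z}(T_m)$ are pairwise disjoint for large $n$. Each
window is then contained in $\{k,\dots,n\}$ or disjoint from it, according
as $T_m+\theta_z$ lies in $[0,1]$ or not. Consider
\[
y_i^n=\sum_{m\le M}J_m\,g_{i,n}(T_m)\,\1_{\{i\in I_n(T_m)\}} .
\]
For large $n$ this sum has at most one non-zero term, so
Lemma~\ref{lemg}(a) gives $a_n\sum_{i=k}^n|y_i^n|^p-W_n^M\to0$.
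Lemma~\ref{lemg}(b) gives $\|S^{n,M}-y^n\|_n\to0$. Hence
$\|S^{n,M}\|_n-(W_n^M)^\gamma\to0$ for each of the $2^M$ choices of signs.
Averaging over these choices proves \eqref{finite}.

\subsection{Negligibility of the remaining jumps}

Put $r=p\wedge2$ and
\[
\sigma_M=\Bigl(\sum_{m>M:\ T_m\in[-b,1]}|J_m|^r\Bigr)^{p/r},\qquad M\ge0.
\]
Since $\int(|x|^r\wedge1)\,\nu(\di x)<\infty$, (F1) shows that almost
surely $\sigma_0<\infty$ and $\sigma_M\to0$. As $r\le p$ and the $H_z$ are
bounded,
\begin{equation}\label{Wtail}
W_n\le C\sigma_0,\qquad 0\le W_n-W_n^M\le C\sigma_M .
\end{equation}

\begin{lemma}\label{lemtail}
For each $M$, almost surely,
\[
\limsup_{n\to\infty}\ \E_\G\Bigl[a_n\sum_{i=k}^n|R_i^{n,M}|^p\Bigr]
\le C\sigma_M .
\]
\end{lemma}

\begin{proof}
Jumps with $T_m>1$ do not contribute. We apply Khintchine's inequality
conditionally on $\G$ and separate the jumps before and after time $-b$.
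The conditional expectation is then at most $C(P_n+Q_n)$, where
\begin{align*}
P_n&=a_n\sum_{i=k}^n\Bigl(\sum_{m:\ T_m<-b}
J_m^2\,g_{i,n}(T_m)^2\Bigr)^{p/2},\\
Q_n&=a_n\sum_{i=k}^n\Bigl(\sum_{m>M:\ T_m\in[-b,1]}
J_m^2\,g_{i,n}(T_m)^2\Bigr)^{p/2}.
\end{align*}
The function $g_{0,1}=g_{k,1}(\cdot+k)$ is a translate of the kernel of
$\Delta^1_{k,k}X$, so it satisfies \eqref{integrable}. By
Lemma~\ref{lemg}(c), (F3) and \eqref{small},
\[
P_n\le a_nn^{1-kp}\Bigl(\sum_{m\ge1}J_m^2\,g_{0,1}(T_m)^2\Bigr)^{p/2}\to0
\qquad\text{almost surely}.
\]
In $Q_n$ we bound the $\ell^2$ norm in $m$ by the $\ell^r$ (quasi-)norm,
and then use Minkowski's inequality with exponent $p/r\ge1$. With $m$
running over the same set as in $Q_n$, this gives
\[
Q_n\le a_n\sum_{i=k}^n\Bigl(\sum_m|J_m|^r|g_{i,n}(T_m)|^r\Bigr)^{p/r}
\le\biggl(\sum_m|J_m|^r
\Bigl(a_n\sum_{i=k}^n|g_{i,n}(T_m)|^p\Bigr)^{r/p}\biggr)^{p/r}.
\]
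By \eqref{unif}, the right side is at most $C\sigma_M$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Let $D_n=|(a_nV(X,p;k)_n)^\gamma-W_n^\gamma|$. For every $M$, the triangle
inequality gives
\[
D_n\le\|R^{n,M}\|_n+\bigl|\,\|S^{n,M}\|_n-(W_n^M)^\gamma\bigr|
+(W_n-W_n^M)^\gamma .
\]
We bound the first term by Jensen's inequality and Lemma~\ref{lemtail},
the second by \eqref{finite} and the third by \eqref{Wtail}. The result is
$\limsup_n\E_\G D_n\le C\sigma_M^\gamma$ almost surely. Letting
$M\to\infty$ shows that $\E_\G D_n\to0$ almost surely. By dominated
convergence $\E[D_n\wedge1]\to0$, that is, $D_n\to0$ in probability. Since
$\sup_nW_n<\infty$ almost surely and $t\mapsto t^{1/\gamma}$ is uniformly
continuous on bounded sets, \eqref{approx} follows.

If $\alpha=k-1/p$, then $W_n$ equals the right side of \eqref{lim2} for
every $n$. This proves (ii).

Let $\alpha<k-1/p$. The array
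$Z=(|J_m|^p\1_{[0,1]}(T_m+\theta_z))_{m\ge1,\,z\in\A}$ lies in
$\ell^1(\N\times\A)$ almost surely. Because the $H_z$ are continuous on
$\T$, the map
\[
\Psi(v,u,e)=\sum_{m\ge1}\sum_{z\in\A}v_{m,z}H_z(u_m+e_z)
\]
is continuous on $\ell^1(\N\times\A)\times\T^\N\times\T^\A$. By
\eqref{nj}, $n_j\theta_z\to\eta_z$ in $\T$ for $z\in\A$. Apply
Proposition~\ref{propU} to $Z$ paired with an arbitrary
$\mathcal F$-measurable variable. The continuous mapping theorem then
yields
\[
W_{n_j}=\Psi\bigl(Z,(n_jT_m)_m,(n_j\theta_z)_z\bigr)\stab
\Psi\bigl(Z,(U_m)_m,(\eta_z)_z\bigr).
\]
A shift of the summation index shows that $H_z(U_m+\eta_z)=|c_z|^pV_m^z$,
so this limit is the right side of \eqref{lim1}. Together with
\eqref{approx}, this proves (i). Theorem~\ref{main}, and with it
Theorem~\ref{thLP}, is proved.\qed

\end{document}
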